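# Coalitional tube-based control: network dimension determines the worst-case constraint tightening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a robust tube must grow when a network of linear subsystems is regulated by disjoint, time-varying coalitions of limited size. We consider schemes that treat interactions between coalitions as bounded disturbances, and plants that admit an exponentially stabilizing feedback of finite range. Let $a$ be the gain in the associated small-gain condition. With a fixed partition, the worst-case ratio of the coalitional tube to the centralized tube of that feedback is the whole series $1+a+a^2+\cdots$. We prove that switching truncates this series at a point set by the geometry of the network. On any class of bounded-degree networks of asymptotic dimension $d$, the best ratio for coalitions of bounded size and dwell time $\tau$, in the worst case over plants and interaction ranges, is exactly $1+a+\dots+a^{d\tau}$. Periodic schedules with memoryless feedback approach this value, and no state-dependent choice of coalitions improves on it. On a $d$-dimensional lattice of side $n$ the trade-off is a staircase: the exponent is $m\tau$ for all coalition sizes between constant multiples of $n^{d-m}$ and $n^{d-m+1}$. The converse extends to all causal policies when link gains are uncertain and measured only within coalitions. We show that it does not extend to them when the model is known exactly.

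## 1. Introduction

Tube-based model predictive control (MPC) keeps the state of an uncertain system near a nominal trajectory, and tightens the constraints by the size of the resulting tube (Mayne et al., 2005). Its distributed forms avoid iteration between controllers by treating the influence of other subsystems as a bounded disturbance (Farina and Scattolini, 2012; Trodden and Maestre, 2017). Each tube then enlarges its neighbours' tubes, so the design needs a small-gain, or weak coupling, condition.

Coalitional control groups the subsystems into disjoint coalitions that change over time (Fele et al., 2017, 2018). Baldivieso-Monasterios and Trodden (2021) combined it with tubes. They compared invariant sets under refinement of the partition, selected partitions by a state-dependent consensus game, and secured feasibility by a dwell time. Their design can fail when the interactions between coalitions are strong. More recently, van Dijk et al. (2026) obtained recursive feasibility under online clustering, assuming that the tube of every admissible cluster fits within the constraints.

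These schemes leave open how small the tube can be for a given limit on coalition size. Enlarging fixed coalitions does not remove the couplings at their boundaries. It is unclear how much is gained by moving the boundaries, whether they should move in response to the state, and what a dwell time costs.

Size-independent guarantees are known for quadratic costs when controllers use overlapping neighbourhoods (Shin et al., 2023), but that architecture has no coalition boundaries. Lattice dimension is known to govern the variance achievable by local feedback (Bamieh et al., 2012), and there a higher dimension helps. We know of no earlier result that identifies the least tube over all switching strategies.

We show that it is governed by the asymptotic dimension of Gromov (1993). The paper makes three contributions.

- In Section 3, we show that cycling through suitable partitions truncates the small-gain series. The feedback is memoryless, and no measurement passes between coalitions.
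- In Section 4, we construct such partitions and identify the obstruction to doing better: a walk that crosses a coalition boundary at every time step. For lattices we prove a topological theorem that forces these walks, with the sharp order of coalition size.
- In Section 5, we match the two bounds. With coalitions of bounded size and switching at every step, the worst-case inflation of the tube is $1+a$ on bounded-degree trees, $1+a+a^2$ on bounded-degree planar networks, and $1+a+\dots+a^d$ in dimension $d$. We also obtain the staircase on lattices, and examine how far the converse extends beyond tube schemes.

Section 2 states the problem. Section 6 solves two elementary networks exactly. All proofs are in the Appendix.

*Notation and basic definitions:* $\|\cdot\|$ is the $\infty$-norm of a vector or the induced norm of a matrix, and $\|\cdot\|_2$ is the Euclidean counterpart. Absolute values $|X|$ and inequalities between arrays are entrywise. The vector of ones is $\mathbf 1$, and $\mathbb B$ is the unit $\infty$-norm ball of the appropriate dimension. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference, and $\#U$ is the cardinality of $U$. For $q\in\{0,1,\dots,\infty\}$,
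$$S_q(a)\triangleq\sum_{t=0}^q a^t .$$
Graphs are finite and connected, and $N_R(i)$ is the ball of radius $R$ about vertex $i$. The lattice $\Lambda_n^d$, $n\ge2$, is $\{1,\dots,n\}^d$ with nearest-neighbour edges.

## 2. Problem statement and preliminaries

### 2.1. The network and its subsystems

The subsystems are the vertices $\mathcal M=\{1,\dots,M\}$ of a graph $G$, and obey
$$x_i^+=\sum_{j\in\mathcal M}A_{ij}x_j+B_iu_i+w_i,\qquad w_i\in\mathbb B, \tag{1}$$
with constraints $x_i\in\mathbb X_i$, $u_i\in\mathbb U_i$. The disturbance $w_i$ is exogenous. In aggregate, $x^+=Ax+Bu+w$ with $B$ block diagonal.

A block matrix $X$ has *range* $r$ if $X_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$. We write $X^{\rm off}$ for $X$ with its diagonal blocks set to zero. Constants $L\ge1$ and $\lambda\in(0,1)$ are fixed throughout.

**Assumption 1 (Reference gain).** There is a gain $K$ such that $A$ and $K$ have range $r\geq 1$, and $F\triangleq A+BK$ satisfies $\|F^t\|\le L\lambda^t$ for all $t\ge0$.

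This does not require weak coupling. On lattices it follows from uniform centralized stabilizability (Appendix A). We call $P=(A,B,K)$ a *plant*, and define
$$\Gamma\triangleq\Big\|\sum_{t\ge0}|F^t|\Big\|\ge1,\qquad b\triangleq\big\|\,|A^{\rm off}|+|F^{\rm off}|\,\big\| .$$
Thus $\Gamma$ is the radius of the tube obtained when one controller applies $K$ to the whole network. The product $\Gamma b$ is the *coupling gain*. If $B=I$ and $K=-A$, then $\Gamma=1$ and the coupling gain is $\|A^{\rm off}\|$.

### 2.2. Coalitions and tube schemes

A *partition* $\mathcal C$ divides $\mathcal M$ into disjoint non-empty *coalitions*. Its *size* is the largest cardinality of a coalition. The matrix $X^{\mathcal C}$ keeps the blocks $X_{ij}$ with $i,j$ in the same coalition and is zero elsewhere, and $X^{\partial\mathcal C}\triangleq X-X^{\mathcal C}$.

**Definition 1 (Admissible sequence).** A sequence $\mathcal C(0),\mathcal C(1),\dots$ is $(s,\tau)$-*admissible* if every partition has size at most $s$ and, once adopted, is held for at least $\tau$ steps. The value $\tau=\infty$ means a fixed partition.

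Let $\bar x^+=A\bar x+B\bar u$ be a nominal trajectory. The errors $e=x-\bar x$ and $f=u-\bar u$ satisfy $e^+=Ae+Bf+w$. We take $e(0)\in\mathbb B$.

**Definition 2 (Tube scheme).** A *tube scheme* starts from $\mathcal E_i(0)=\mathbb B$. At each time $k$ it selects a partition $\mathcal C(k)$, an input $f(k)$ and sets $\mathcal E_i(k+1)$ such that, for all $i\in c\in\mathcal C(k)$,
$$\Big\{\sum_{j\in c}A_{ij}e_j(k)+B_if_i(k)\Big\}\oplus\bigoplus_{j\notin c}A_{ij}\mathcal E_j(k)\oplus\mathbb B\ \subseteq\ \mathcal E_i(k+1). \tag{2}$$
The selection may depend in any way on $e(0),\dots,e(k)$. The *radius* of the scheme is the supremum of $\|z\|$ over $z\in\mathcal E_i(k)$, all $i$ and $k$, and all runs.

By induction, $e_i(k)\in\mathcal E_i(k)$. Condition (2) expresses the principle behind the robust schemes cited above: a coalition guards against every value in the sets that bound its outside neighbours. Bounding the neighbours by their constraint sets is a special case. The definition permits nonlinear laws, memory, adaptive sets, and a supervisor that sees the whole state.

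### 2.3. The tube inflation problem

Let $\rho^*(P;s,\tau)$ be the infimum of the radii of the tube schemes whose partition sequences are always $(s,\tau)$-admissible. For $a>0$, we seek the *inflation factor*
$$I_G(s,\tau;r,a)\triangleq\sup_P\frac{\rho^*(P;s,\tau)}{\Gamma(P)} .$$
The supremum is over all plants on $G$ that satisfy Assumption 1 with range $r$ and have $\Gamma b\le a$.

The size $s$ represents the practical cost of cooperation. Controllers with overlapping neighbourhoods could implement $K$ directly, so $I_G$ measures the price of organizing them into disjoint groups.

## 3. Robust regulation with rotating coalitions

### 3.1. Control law and algorithm

A partition *cuts* a set if that set is not contained in one coalition.

**Definition 3 (Multiplicity).** A list of partitions $\mathcal C_0,\dots,\mathcal C_{T-1}$ has *multiplicity at most $m$ at scale $R$* if each ball $N_R(i)$ is cut by at most $m$ members of the list.

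**Algorithm 1 (Rotating coalitions).**

*Initial data:* the gain $K$, partitions $\mathcal C_0,\dots,\mathcal C_{T-1}$, and a finite dwell time $\tau$.

*Online routine:* at time $k$,

1. Adopt $\mathcal C(k)=\mathcal C_t$, where $t=\lfloor k/\tau\rfloor \bmod T$.
2. In each $c\in\mathcal C(k)$, share the current errors and apply $u_i=\bar u_i+\sum_{j\in c}K_{ij}e_j$ for $i\in c$.

The associated cross-sections are the boxes $\mathcal E_i(k)=\{z:|z|\le\rho_i(k)\}$, where
$$\rho(k)=\sum_{t=0}^{k}|F^t|\mathbf 1+\sum_{t=0}^{k-1}|F^{k-1-t}|H_t\,\rho(t),\qquad H_t\triangleq|A^{\partial\mathcal C(t)}|+|F^{\partial\mathcal C(t)}| . \tag{3}$$
They do not depend on measurements.

### 3.2. Closed-loop properties

**Theorem 3.1 (Truncated small-gain series).** *Suppose that Assumption 1 holds and $\Gamma b\le a$.*

*(i) For any partition sequence, the law $f(k)=K^{\mathcal C(k)}e(k)$ and the boxes (3) form a tube scheme of radius at most $\Gamma S_\infty(a)$.*

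*(ii) Let $m\ge0$, $q=m\tau$, $\varepsilon>0$, $\mu\in(\lambda,1)$ and $\nu=\sqrt{\lambda/\mu}$. Choose $T\geq 1$ so that*
$$\eta\triangleq\Big(\frac{aL}{\mu(1-\nu)}\Big)^{q+1}\nu^{T\tau-q}\le\frac{\varepsilon}{1+\varepsilon}. \tag{4}$$
*If the partitions of Algorithm 1 have multiplicity at most $m$ at scale $rT\tau$, then the radius is at most*
$$\bar\rho\triangleq(1+\varepsilon)\,\Gamma\,S_{m\tau}(a).$$
*Moreover, when $w\equiv0$,*
$$\|e(k)\|\le(1+\varepsilon)L\,S_q\Big(\frac{aL}{\mu-\lambda}\Big)\mu^k\|e(0)\| .$$

*(iii) If $F=0$, the radius bound in (ii) holds with $\varepsilon=0$ when (4) is replaced by $T=m+1$.*

The term $a^t$ accounts for errors that cross a boundary $t$ times. Low multiplicity allows at most $m\tau$ crossings in one period. An error that waits longer for another crossing has meanwhile decayed under $F$. With the other parameters fixed, $T$ grows only logarithmically in $a$ and $1/\varepsilon$.

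**Corollary 3.1 (Constraint satisfaction).** *In case (ii), suppose that $\bar x_i(k)\in\mathbb X_i\ominus\bar\rho\,\mathbb B$ and $\bar u_i(k)\in\mathbb U_i\ominus\|K\|\bar\rho\,\mathbb B$ for all $i$ and $k$. Then the true system satisfies its constraints at all times.*

These tightened sets do not depend on the partition, so switching cannot affect the recursive feasibility of a nominal MPC that uses them. How the nominal trajectory is computed is a separate question, which we do not address.

## 4. Selection of the partitions

### 4.1. Lists of low multiplicity

**Definition 4 (Asymptotic dimension).** A class $\mathcal G$ of graphs has *asymptotic dimension at most $d$* if for every $R$ there is a $D$ with the following property. The vertices of each $G\in\mathcal G$ are covered by $d+1$ families of sets of diameter at most $D$ in $G$, and distinct sets in one family are more than $R$ apart. The least such $d$, or $\infty$ if there is none, is $\operatorname{asdim}\mathcal G$.

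Classes of bounded treewidth, including trees, have dimension at most 1. Classes that exclude a fixed minor, including planar graphs, have dimension at most 2 (Bonamy et al., 2024).

**Proposition 4.1 (Existence of rotating partitions).** *Let $T,R\ge1$. There are $T$ partitions of size at most $s$, with multiplicity at most $m$ at scale $R$, in each of these cases.*

*(i) $G$ belongs to a bounded-degree class $\mathcal G$ with $\operatorname{asdim}\mathcal G\le m$, and $s$ is a suitable constant depending only on $\mathcal G,T,R$.*

*(ii) $G=\Lambda_n^d$, $1\le m\le d$, and $s=(2RT)^mn^{d-m}$.*

*(iii) $G$ is planar with maximum degree at most $\Delta$, $m=1$, and $s=C\sqrt M$ for a suitable $C=C(\Delta,T,R)$.*

Part (i) is a form of a covering argument of Kolmogorov and Ostrand (1965); see Brodskiy et al. (2008) for its large-scale version. Part (ii) uses the shifted grids of Hochbaum and Maass (1985).

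### 4.2. Walks that no selection can avoid

**Definition 5 (Crossing walk).** A *crossing walk* of length $\ell$ and step $r$ for a partition sequence is a list $i_0,\dots,i_\ell$ such that, for each $k<\ell$, the subsystems $i_k$ and $i_{k+1}$ are at most $r$ apart and lie in different coalitions of $\mathcal C(k)$. The graph $G$ *forces* such a walk against $(s,\tau)$ if every $(s,\tau)$-admissible sequence has one.

The next result is the main combinatorial step.

**Theorem 4.1 (Crossing paths in a lattice).** *Let $1\le m\le d$, and let $\mathcal C_1,\dots,\mathcal C_m$ be arbitrary partitions of $\Lambda_n^d$ of size at most $s$, where*
$$s<\frac{n^{d-m+1}}{2\,m!\,d^{\,m-1}} . \tag{5}$$
*Then there is a lattice path $j_0,\dots,j_m$, whose steps increase $m$ distinct coordinates by one, such that $\mathcal C_t$ separates $j_{t-1}$ from $j_t$ for every $t$.*

The closest earlier result is due to Karasev (2013) and Matdinov (2013): every $m$-colouring of a subdivided cube has a monochromatic component of order at least $n^{d-m+1}$. It yields a unit cube that all $m$ partitions cut, which is not enough for nearest-neighbour dynamics. Theorem 4.1 places the cuts on consecutive edges in a prescribed order. Our proof encodes that order by a cup product, and then applies the filling argument of Gromov (2010) in the form used by Karasev.

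**Proposition 4.2 (Forced walks).** *In (i) and (ii), let $m\geq1$ and $\tau$ be finite.*

*(i) If $\operatorname{asdim}\mathcal G\ge m$, there is an $r$ such that, for every $s$, some $G\in\mathcal G$ forces a walk of length $m\tau$ and step $r$ against $(s,\tau)$.*

*(ii) If $m\le d$ and (5) holds, then $\Lambda_n^d$ forces a walk of length $m\tau$ and step $\min\{\tau,2\}$ against $(s,\tau)$.*

*(iii) If $s<M$, every graph forces walks of every length and step 1 against $(s,\infty)$.*

*(iv) Let $G$ be $\Delta$-regular, with all adjacency eigenvalues other than the largest at most $\Delta/8$ in modulus. If $s\le M/4$, then $G$ forces walks of every length and step 1 against $(s,1)$.*

## 5. The least tube with time-varying coalitions

### 5.1. Coalitions of bounded size

**Proposition 5.1 (Tubes grow along crossing walks).**

*(i) If some run of a tube scheme has a crossing walk $i_0,\dots,i_\ell$, then the radius of the scheme is at least $\|[\Psi_0\ \cdots\ \Psi_\ell]\|$. Here $\Psi_\ell=I$ and $\Psi_k=A_{i_\ell i_{\ell-1}}\cdots A_{i_{k+1}i_k}$.*

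*(ii) If $G$ forces a walk of length $\ell$ and step $r$ against $(s,\tau)$, then $I_G(s,\tau;r,a)\ge S_\ell(a)$.*

Part (i) applies to every plant. It bounds the half-width of a cross-section, so it does not depend on where the tube is centred.

**Corollary 5.1 (Fixed partitions and expanders).** *In cases (iii) and (iv) of Proposition 4.2, the inflation factor equals $S_\infty(a)$ for every $r\geq1$.*

A fixed partition therefore needs $a<1$ in the worst case, however large its coalitions, unless it is centralized. On good expanders, switching does not help. We can now state the main result.

**Theorem 5.1 (Dimension formula).** *Let $\mathcal G$ be a non-empty class of graphs of bounded degree, and let $d=\operatorname{asdim}\mathcal G\in\{0,1,\dots,\infty\}$. For every finite $\tau\ge1$ and every $a>0$,*
$$\sup_{r}\ \inf_{s}\ \sup_{G\in\mathcal G}\ I_G(s,\tau;r,a)=\sum_{t=0}^{d\tau}a^t .$$
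*For finite $d$, Algorithm 1 achieves this bound within any factor $1+\varepsilon$, with a coalition size independent of the number of subsystems.*

Two design conclusions follow for the worst-case tube. A schedule fixed in advance is as good as any state-dependent coalition-forming rule. A dwell time multiplies the exponent, so its cost is exponential in $\tau$ when $a>1$ and $d\geq1$.

### 5.2. The trade-off with coalition size

**Theorem 5.2 (Staircase on lattices).** *Let $1\le m\le d$, let $\tau$ be finite, and let $r\ge\min\{\tau,2\}$. Given $a,\varepsilon>0$, let $T$ satisfy (4). If*
$$(2rT^2\tau)^m\,n^{d-m}\ \le\ s\ <\ \frac{n^{d-m+1}}{2\,m!\,d^{\,m-1}},$$
*then*
$$S_{m\tau}(a)\ \le\ I_{\Lambda_n^d}(s,\tau;r,a)\ \le\ (1+\varepsilon)S_{m\tau}(a).$$
*The lower bound needs only the upper restriction on $s$, and the upper bound only the lower one.*

Along each stair, the coalitions can grow by a factor of order $n$ while the inflation factor improves by at most $1+\varepsilon$.

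**Corollary 5.2 (Planar networks).** *Fix $\Delta,r,a,\varepsilon$ and a finite $\tau$. On planar graphs of maximum degree at most $\Delta$, coalitions of size $O(1)$ give inflation at most $(1+\varepsilon)S_{2\tau}(a)$. Coalitions of size $O(\sqrt M)$ give at most $(1+\varepsilon)S_\tau(a)$. On square lattices with $r\ge\min\{\tau,2\}$, the inflation is at least $S_{2\tau}(a)$ for $s<\sqrt M/8$, and at least $S_\tau(a)$ for $s<M/2$.*

### 5.3. Beyond tube schemes

So far the converse concerns the sets that a scheme certifies. It also bounds the actual trajectories of every causal policy if the gain of a link is uncertain, and is measured only when both ends belong to one coalition.

Let $B=I$, let $A$ have range $r$, and let $\|A^{\rm off}\|\le a$. At each time $k$, every entry of $A^{\rm off}$ is multiplied by its own factor from a closed interval $\Theta\subseteq[-1,1]$ of half-length $\kappa>0$.

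A *causal coalitional policy* chooses an $(s,\tau)$-admissible sequence, with $\mathcal C(k)$ depending on all states up to time $k$ and all factors before time $k$. The input of a coalition may depend on the same data, and on the current factors of the links inside it.

The *peak* of a policy is the supremum of $\|x(k)\|$ over $k$, $x(0)\in\mathbb B$, the disturbances and the factors. Let $I^\Theta_G(s,\tau;r,a)$ be the supremum over $A$ of the infimum of the peak over policies.

**Theorem 5.3 (All causal policies).**

*(i) If $G$ forces a walk of length $\ell$ and step $r$ against $(s,\tau)$, then $I_G^\Theta\ge S_\ell(\kappa a)$.*

*(ii) Always $I_G^\Theta\le S_\infty(a)$. If $G$ has $m+1$ partitions of size at most $s$, with multiplicity at most $m$ at scale $r(m+1)\tau$, then $I_G^\Theta\le S_{m\tau}(a)$.*

*Consequently, for $\Theta=[-1,1]$, Theorems 5.1 and 5.2 hold for $I^\Theta$ with $\varepsilon=0$ and $T=m+1$. For every other $\Theta$, they hold with $\kappa a$ in place of $a$ in the lower bounds.*

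Thus any positive uncertainty produces the same exponent. With an exact model, a policy outside Definition 2 can do better, by letting subsystems carry data from one coalition to the next.

**Proposition 5.2 (Relaying with an exact model).** *Suppose that Assumption 1 holds on $\Lambda_n^d$. Let every subsystem remember the errors and inputs of its previous coalition, and share them with its present one. Then two partitions of size at most $(4r)^d$, alternating at every step, achieve $\|e(k)\|\le\Gamma(1+b)$ for all $k$.*

The converse therefore needs either condition (2) or uncertainty in the links. For exactly known lattice plants and bounded coalitions, treating interactions as disturbances can lose a factor of order $a^{d-1}$ as $a\to\infty$.

## 6. Illustrative examples

The plants used in Proposition 5.1(ii) have several states per subsystem. The same behaviour appears in the simplest scalar network on $\Lambda_n^d$:
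$$x_i^+=\alpha_0x_i+\alpha\sum_{j:\,\operatorname{dist}(i,j)=1}x_j+u_i+w_i,\qquad\alpha>0. \tag{6}$$

**Proposition 6.1 (Exact radii).** *For system (6):*

*(i) If $d=1$ and $4\le s<n$, then $\rho^*=S_\tau(\alpha)$ for every finite $\tau$.*

*(ii) If $\alpha\ge2$, $\tau=1$, $1\le m\le d$, $s\ge(2m+2)^mn^{d-m}$ and (5) holds, then $\rho^*=S_m(\alpha)$.*

### 6.1. Dwell time on a chain

Take $d=1$ and $\alpha=2$. No fixed partition other than the centralized one has a bounded tube. Coalitions of four subsystems, shifted by two places at every step, give radius 3. No larger size short of the whole chain does better. With a dwell time of five steps, the least radius is 63.

### 6.2. Coalition size on a square lattice

Take $d=2$, $n=1000$ and $\alpha=2$. The table lists the exact optima.

| Switching | Size limit $s$ | Least radius | An optimal choice |
|---|---|---|---|
| none | $s<10^6$ | $\infty$ | none |
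| every step | $36\le s<125$ | 7 | three shifts of $6\times6$ blocks |
| every step | $4000\le s<10^6$ | 3 | two shifts of strips of width 4 |
| none needed | $s=10^6$ | 1 | one coalition |

## 7. Conclusions

We determined the worst-case size of the tube in tube-based coalitional control. Switching between bounded coalitions truncates the small-gain series at the product of the dwell time and the asymptotic dimension of the network. On lattices, the exponent falls by $\tau$ each time the coalitions become large enough to span another direction.

Two questions remain. The first is the precise location of the transitions between stairs, which we have found only up to constant factors. The second is which networks of infinite dimension admit a size-independent tube for each fixed interaction range.

## Appendix A. Design of the reference gain

The following is a variant of the truncation results of Shin et al. (2023). It serves only to show the scope of Assumption 1.

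**Lemma A.1.** *On $\Lambda_n^d$, let each subsystem have at most $\bar n$ states, let $A$ have range $r_0$, and let $\|A\|_2,\|B\|_2\le\beta$. Suppose that the optimal value of $\sum_k(\|x(k)\|_2^2+\|u(k)\|_2^2)$ for $x^+=Ax+Bu$ is at most $\gamma\|x(0)\|_2^2$. Then Assumption 1 holds with $r,L,\lambda$, and a bound on $\Gamma b$, depending only on $d,\bar n,r_0,\beta,\gamma$.*

*Proof.* Let $\Pi$ be the optimal cost matrix, and let $\Pi_t$ be the Riccati iterates from $\Pi_0=I$. Then $I\preceq\Pi_t\preceq\Pi\preceq\gamma I$. An optimal trajectory of horizon $t$ contains a state with $\|x(k)\|_2^2\le\gamma\|x(0)\|_2^2/(t+1)$. Changing to the infinite-horizon optimal law at that state shows that $\Pi-\Pi_t\preceq\gamma^2I/(t+1)$.

Call a matrix built from the plant *approximable* if it can be approximated in $\|\cdot\|_2$, to any accuracy, by matrices whose range depends only on that accuracy and the listed constants. Among uniformly bounded matrices, this property is preserved by sums, products, transposes and uniform limits. By polynomial approximation of $1/x$, it is also preserved by inversion of symmetric matrices with spectrum in $[1,1+\beta^2\gamma]$. Hence each $\Pi_t$, their limit $\Pi$, and $K_\infty=-(I+B^\top\Pi B)^{-1}B^\top\Pi A$ are approximable.

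In the norm defined by $\Pi$, the matrix $A+BK_\infty$ has norm at most $\sqrt{1-1/\gamma}\le1-1/(2\gamma)$. Choose $K$ of uniformly bounded range $r\ge r_0$ with $\|K-K_\infty\|_2\le1/(4\beta\gamma^{3/2})$. Then $\|F^t\|_2\le\sqrt\gamma\,(1-1/(4\gamma))^t$.

A matrix $X$ of range $R$ acting on the state satisfies $\|X\|\le(\bar n(2R+1)^d)^{1/2}\|X\|_2$. Applying this to $A$ and $F^t$ completes the proof. ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1 and Corollary 3.1

*The tube property.* We show by induction that $|e(k)|\le\rho(k)$ and
$$e(k)=F^ke(0)+\sum_{t<k}F^{k-1-t}v(t),\qquad |v(t)|\le\mathbf 1+H_t\rho(t).$$
This holds at $k=0$. Suppose it holds at $k$, and put $\mathcal C=\mathcal C(k)$. Since $B$ is block diagonal, $A^{\mathcal C}+BK^{\mathcal C}=F^{\mathcal C}$. Each point on the left of (2) is therefore block $i$ of a vector
$$F^{\mathcal C}e(k)+A^{\partial\mathcal C}z+w=Fe(k)+v,\qquad v=w+A^{\partial\mathcal C}z-F^{\partial\mathcal C}e(k),$$
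with $|z|\le\rho(k)$ and $|w|\le\mathbf 1$. Here $|v|\le\mathbf 1+H_k\rho(k)$, so (3) gives $|Fe(k)+v|\le\rho(k+1)$. This proves (2). The true successor is the case $z=e(k)$, which completes the induction.

*The series.* On vector sequences define
$$(\mathcal Ly)(k)=\sum_{t<k}|F^{k-1-t}|H_t\,y(t).$$
This operator is non-negative and strictly causal. Hence $\rho=\sum_{\ell\ge0}\mathcal L^\ell y_0$, where $y_0(k)=\sum_{t\le k}|F^t|\mathbf 1$ has norm at most $\Gamma$. Since $H_t\mathbf 1\le b\mathbf 1$, the norm of $\mathcal L$ on bounded sequences is at most $\Gamma b\le a$. This proves (i).

*Truncation.* The vector $(\mathcal L^{q+1}y)(k)$ is the sum, over $k>t_0>\dots>t_q\ge0$, of
$$|F^{g_0}|H_{t_0}|F^{g_1}|H_{t_1}\cdots|F^{g_q}|H_{t_q}\,y(t_q), \tag{7}$$
where $g_0=k-1-t_0$ and $g_l=t_{l-1}-1-t_l$. We claim that (7) vanishes if $t_0-t_q<T\tau$.

If it did not, there would be subsystems $i_0,j_0,\dots,i_q,j_q$ such that $\mathcal C(t_l)$ separates $i_l$ from $j_l$, with $\operatorname{dist}(i_l,j_l)\le r$ and $\operatorname{dist}(j_{l-1},i_l)\le rg_l$. They all lie within distance $r(t_0-t_q+1)\le rT\tau$ of $i_0$. Thus $N_{rT\tau}(i_0)$ is cut at $m\tau+1$ distinct times in an interval of $T\tau$ steps. Each member of the list is in force for exactly $\tau$ steps of such an interval. At least $m+1$ members therefore cut the ball, a contradiction.

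Every surviving term has $g\triangleq g_0+\dots+g_q\ge T\tau-q$. Put $\|y\|_\mu=\sup_k\mu^{-k}\|y(k)\|$. Since $k-t_q=q+1+g$ and $b\le a$, the norm of (7), multiplied by $\mu^{-k}$, is at most
$$(aL/\mu)^{q+1}\nu^{2g}\|y\|_\mu\le(aL/\mu)^{q+1}\nu^{T\tau-q}\nu^{g}\|y\|_\mu .$$
Summing over $g_0,\dots,g_q\ge0$ gives $\|\mathcal L^{q+1}\|_\mu\le\eta$. In the unweighted norm the corresponding coefficient is $(aL)^{q+1}\lambda^g$, which is smaller. So $\|\mathcal L^{q+1}\|\le\eta$ as well.

Grouping the powers of $\mathcal L$ modulo $q+1$ gives
$$\sup_k\|\rho(k)\|\le\frac{\Gamma S_q(a)}{1-\eta}\le\bar\rho .$$

If $w\equiv0$, then $|v(t)|\le H_t|e(t)|$. Hence $|e|\le\sum_\ell\mathcal L^\ell y_1$, where $y_1(k)=|F^k||e(0)|$. The decay estimate follows by the same grouping, since $\|y_1\|_\mu\le L\|e(0)\|$ and $\|\mathcal L\|_\mu\le aL/(\mu-\lambda)$.

If $F=0$, only terms with $g=0$ remain. They have $t_0-t_q=q<(m+1)\tau$, so $\mathcal L^{q+1}=0$. This proves (iii).

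The corollary follows from $\|e(k)\|\le\bar\rho$ and $\|K^{\mathcal C}\|\le\|K\|$. ∎

### B.2. Proof of Proposition 4.1

(i) The degree is bounded, so it suffices to bound the diameters of the coalitions. Deleting partitions does not increase multiplicity, so we may take $T\ge m+1$. We use induction on $T$, for all $R$ at once.

For $T=m+1$, take the families of Definition 4 at separation $2R$. The $R$-neighbourhoods of the sets in one family are disjoint; complete them to a partition with singletons. The ball $N_R(i)$ is not cut by the partition whose family covers $i$.

Now take $T\geq m+1$ partitions with multiplicity at most $m$ at scale $3R$, and with diameters at most $D$. Let $J_R(i)$ be the set of indices of the partitions that cut $N_R(i)$. Put $Z=\{i:\#J_R(i)=m\}$. For $i\in Z$ we have $J_{3R}(i)=J_R(i)$.

If $i,i'\in Z$ are at most $2R$ apart, then $N_R(i')\subseteq N_{3R}(i)$, so $J_R(i')=J_R(i)$. Moreover, $i$ and $i'$ share a coalition in every partition whose index is outside this set. Such an index exists because $T>m$.

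Divide $Z$ into the classes connected by steps of length at most $2R$. By the last paragraph, each class lies in one coalition of some partition, and so has diameter at most $D$. The $R$-neighbourhoods of the classes are disjoint. Complete them with singletons to a new partition. It cuts no ball $N_R(i)$ with $i\in Z$, and every other such ball was cut at most $m-1$ times. The enlarged list has multiplicity at most $m$ at scale $R$.

(ii) For $t=0,\dots,T-1$, let the coalitions of $\mathcal C_t$ be the level sets of
$$i\mapsto\Big(\Big\lfloor\frac{i_l-2Rt}{2RT}\Big\rfloor\Big)_{l=1}^m , \tag{8}$$
where $i_l$ is coordinate $l$ of $i$. Their size is at most $(2RT)^mn^{d-m}$.

If $\mathcal C_t$ cuts $N_R(i)$, then for some $l\le m$ the interval $(i_l-R,i_l+R]$ contains an integer congruent to $2Rt$ modulo $2RT$. This interval contains exactly one multiple of $2R$. Each $l$ therefore accounts for at most one $t$.

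(iii) Distel and Wood (2023, Corollary 3) prove the following for every $K_h$-minor-free graph with $M$ vertices and maximum degree $\Delta$. There is a map $\pi$ from its vertices to a tree of maximum degree at most $6\Delta$, with fibres of size at most $18h^{3/2}\Delta\sqrt M$, that sends adjacent vertices to equal or adjacent nodes.

Take $h=5$. Apply (i) to the class of trees of degree at most $6\Delta$, and pull the partitions back by $\pi$. The multiplicity stays at most 1, because $\pi(N_R(i))\subseteq N_R(\pi(i))$. ∎

### B.3. Proof of Theorem 4.1

*Cochains.* All coefficients are modulo 2. A $k$-face is a pair $(x,J)$, where $J\subseteq\{1,\dots,d\}$, $\#J=k$, and both $x$ and $x+\mathbf 1_J$ lie in the lattice. Here $\mathbf 1_J$ is the indicator vector of $J$. A $k$-cochain is a function on $k$-faces, and its weight $\operatorname{wt}$ is the size of its support. The coboundary and cup product are
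$$\delta\varphi(x,J)=\sum_{l\in J}\big[\varphi(x,J\setminus\{l\})+\varphi(x+\mathbf 1_{\{l\}},J\setminus\{l\})\big],$$
$$(\varphi\smile\psi)(x,J)=\sum_{J'\subseteq J,\ \#J'=\deg\varphi}\varphi(x,J')\,\psi(x+\mathbf 1_{J'},J\setminus J').$$
The product is associative, $\delta^2=0$, and $\delta(\varphi\smile\psi)=\delta\varphi\smile\psi+\varphi\smile\delta\psi$. These standard identities are immediate for $d=1$, and the general case is the $d$-fold tensor product.

*Step 1: filling.* We show that every cochain $z$ of positive degree with $\delta z=0$ equals $\delta y$ for some $y$ with
$$\operatorname{wt}y\le\tfrac n2\operatorname{wt}z. \tag{9}$$

Consider first the path $\{1,\dots,n\}$ with a base point $\xi$. Let $h_\xi$ send a 1-cochain to the function whose value at $x$ is its sum over the edges between $\xi$ and $x$. Let $p_\xi$ send a 0-cochain to the constant equal to its value at $\xi$. Each operator is zero in the other degree. Then $\delta h_\xi+h_\xi\delta=\mathrm{id}+p_\xi$ and $\delta p_\xi=p_\xi\delta=0$.

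For a base point $\xi\in\Lambda_n^d$, put
$$h=\sum_{l=1}^d p_{\xi_1}\otimes\dots\otimes p_{\xi_{l-1}}\otimes h_{\xi_l}\otimes\mathrm{id}\otimes\dots\otimes\mathrm{id}.$$
The sum telescopes to give $\delta h+h\delta=\mathrm{id}+p_{\xi_1}\otimes\dots\otimes p_{\xi_d}$. The last term vanishes in positive degree, so $\delta hz=z$.

Choose $\xi$ uniformly at random. On the indicator of a face $(x,J)$, only the term $l=\min J$ can be non-zero. Each of its factors $p$ has expected weight $n\cdot\frac1n=1$. The factor $h_{\xi_l}$ has expected weight $2x_l(n-x_l)/n\le n/2$. These factors are independent. Thus $\mathbb E\operatorname{wt}(hz)\le\frac n2\operatorname{wt}z$, and some $\xi$ gives (9).

*Step 2: cochains attached to the partitions.* Suppose that the required path does not exist. Regard coalitions from different members of the list as distinct objects. A *selection* $\sigma$ is a non-empty set of coalitions with at most one from each partition. It is *initial* if $\sigma=\{c_1,\dots,c_k\}$ with $c_t\in\mathcal C_t$ for $t=1,\dots,k$. Write $\sigma'\succ\sigma$ if the selection $\sigma'$ is obtained by adding one coalition to $\sigma$.

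Let $\chi_c$ be the indicator of $c$. For an initial selection, define the $(k-1)$-cochain
$$\varphi_\sigma=\delta\chi_{c_1}\smile\dots\smile\delta\chi_{c_{k-1}}\smile\chi_{c_k}.$$
For other selections put $\varphi_\sigma=0$.

In the initial case, $\varphi_\sigma(x,J)$ counts, modulo 2, the increasing paths $j_0,\dots,j_{k-1}$ from $x$ to $x+\mathbf 1_J$ with two properties: exactly one of $j_{t-1},j_t$ lies in $c_t$ for each $t<k$, and $j_{k-1}\in c_k$. We claim that
$$\delta\varphi_\sigma=\sum_{\sigma'\succ\sigma}\varphi_{\sigma'}. \tag{10}$$

- If $\sigma$ is initial and $k<m$, both sides equal $\delta\chi_{c_1}\smile\dots\smile\delta\chi_{c_k}$, because the indicators of the coalitions of $\mathcal C_{k+1}$ sum to 1.
- If $\sigma$ is initial and $k=m$, the right side is an empty sum. The left side counts paths of the kind assumed not to exist.
- If $\sigma$ is not initial, the left side is zero. An initial $\sigma'\succ\sigma$, if there is one, fills a unique missing position, which is not the last. Summing over the coalitions in that position produces the factor $\delta1=0$.

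*Step 3: a coalition with a large cocycle.* We define cochains by descending induction on $\#\sigma$. Set
$$z_\sigma=\varphi_\sigma+\sum_{\sigma'\succ\sigma}y_{\sigma'} .$$
When $\#\sigma\ge2$, use Step 1 to choose $y_\sigma$ with $\delta y_\sigma=z_\sigma$ and $\operatorname{wt}y_\sigma\le\frac n2\operatorname{wt}z_\sigma$. Step 1 applies because, by (10),
$$\delta z_\sigma=\sum_{\sigma'\succ\sigma}(\varphi_{\sigma'}+z_{\sigma'})=\sum_{\sigma''\succ\sigma'\succ\sigma}y_{\sigma''}=0,$$
each $\sigma''$ occurring twice.

In particular, each $z_{\{c\}}$ is a 0-cocycle, and hence a constant function. Sum these over all coalitions of all the partitions. Every $y_{\{c,c'\}}$ occurs twice, so
$$\sum_cz_{\{c\}}=\sum_{c\in\mathcal C_1}\chi_c=1 .$$
Some coalition $c$ therefore has $\operatorname{wt}z_{\{c\}}=n^d$.

*Step 4: counting.* For this $c$, let $W_k$ and $V_k$ be the sums of $\operatorname{wt}z_\sigma$ and $\operatorname{wt}\varphi_\sigma$, respectively, over the selections of cardinality $k$ that contain $c$. A selection of cardinality $k+1$ containing $c$ extends exactly $k$ of these. Hence
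$$W_k\le V_k+\tfrac{kn}2W_{k+1},\qquad W_{m+1}=0 .$$

At most $skd^{k-1}$ increasing paths with $k-1$ edges visit $c$. Each contributes to at most $2^{k-1}$ selections, and only to selections all of whose coalitions it visits. Thus $V_k\le sk(2d)^{k-1}$, and
$$n^d=W_1\le\sum_{k=1}^m(k-1)!\Big(\frac n2\Big)^{k-1}V_k\le s\sum_{k=1}^mk!\,(dn)^{k-1}\le2s\,m!\,(dn)^{m-1}.$$
This contradicts (5). ∎

### B.4. Proof of Proposition 4.2

For finite $\tau$, the times $0,\dots,m\tau-1$ split into at most $m$ intervals on which an admissible sequence is constant. Let $\mathcal C_1,\dots,\mathcal C_m$ be the corresponding partitions, repeating the last if necessary.

(i) We claim that there is an $R\geq1$ such that, for every $s$, some $G\in\mathcal G$ has this property: any $m$ partitions of size at most $s$ cut a common ball of radius $R$.

Suppose not. Then for every $R$ there is an $s$ such that each $G\in\mathcal G$ has $m$ partitions of size at most $s$ with no commonly cut ball. Split the coalitions into connected components. Uncut balls remain uncut, and all diameters are now less than $s$.

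For each partition, form the family of sets $\{i:N_R(i)\subseteq c\}$, one for each coalition $c$. These $m$ families cover the vertices, and distinct sets in one family are more than $R$ apart. So $\operatorname{asdim}\mathcal G\le m-1$, a contradiction.

Now take a ball cut by all of $\mathcal C_1,\dots,\mathcal C_m$. At each time $k<m\tau$, from any of its vertices, we can move to another of its vertices in a different coalition. This gives a crossing walk of length $m\tau$ and step $r=2R$.

(ii) Let $j_0,\dots,j_m$ be the path of Theorem 4.1. For $\tau=1$ it is the required walk.

For general $\tau$, start at $j_0$. At each time in interval $t$, move to one of $j_{t-1},j_t$ that lies outside the present coalition. This is possible because $\mathcal C_t$ separates them. The position before the move is $j_{t-2}$, $j_{t-1}$ or $j_t$, so the step is at most 2.

(iii) The graph is connected, so some edge is cut. Walk back and forth along it.

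(iv) Let $E(U,V)$ count ordered adjacent pairs in $U\times V$. The expander mixing lemma (Alon and Chung, 1988) gives
$$\Big|E(U,V)-\frac{\Delta}{M}\,\#U\,\#V\Big|\le\frac\Delta8\sqrt{\#U\,\#V}$$
for all vertex sets $U,V$.

Let $U_k$ be the set of endpoints of crossing walks of length $k$ and step 1, so that $U_0=\mathcal M$. Put $V=\mathcal M\setminus U_{k+1}$ and $\zeta=\sqrt{\#U_k\,\#V}$. Every edge between $U_k$ and $V$ lies inside a coalition of $\mathcal C(k)$. The mixing lemma and the Cauchy–Schwarz inequality give
$$\frac{\Delta\zeta^2}{M}-\frac{\Delta\zeta}8\le\sum_{c\in\mathcal C(k)}E(U_k\cap c,V\cap c)\le\Big(\frac{\Delta s}M+\frac\Delta8\Big)\zeta .$$
Hence $\zeta\le s+M/4\le M/2$. By induction, $\#U_k\ge M/2$ for all $k$. ∎

### B.5. Proof of Proposition 5.1

(i) All cross-sections are non-empty. By (2), the set $\mathcal E_{i_{k+1}}(k+1)$ therefore contains a translate of $A_{i_{k+1}i_k}\mathcal E_{i_k}(k)\oplus\mathbb B$. By induction, $\mathcal E_{i_\ell}(\ell)$ contains a translate of $\bigoplus_{k=0}^\ell\Psi_k\mathbb B$.

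This sum is symmetric about the origin and contains a point of norm $\|[\Psi_0\ \cdots\ \Psi_\ell]\|$. Every translate of it contains a point of at least that norm.

(ii) We construct one plant that contains all possible walks. Give subsystem $i$ a scalar state $x_\omega$ and an input $u_\omega$ for each list $\omega=(i_0,\dots,i_k)$ such that $0\le k\le\ell$, $i_k=i$, and consecutive entries are distinct and at most $r$ apart. Let $\omega^-$ be $\omega$ without its last entry, and set
$$x_\omega^+=a\,x_{\omega^-}+u_\omega+w_\omega , \tag{11}$$
omitting the first term when $k=0$. Take $K=-A$. Then $F=0$, $\Gamma=1$ and $b\le a$, and Assumption 1 holds. The number of states per subsystem is bounded in terms of $r$, $\ell$ and the maximum degree.

Any run of any admissible scheme has a crossing walk $\omega=(i_0,\dots,i_\ell)$. Row $\omega$ of $\Psi_k$ has a single non-zero entry, equal to $a^{\ell-k}$. By (i), the radius is at least $S_\ell(a)$. ∎

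### B.6. Proof of Theorems 5.1 and 5.2 and Corollaries 5.1 and 5.2

For Theorem 5.1, first let $d$ be finite. Given $r$ and $\varepsilon$, choose $T$ by (4) with $m=d$. Proposition 4.1(i), at scale $rT\tau$, supplies one size $s$ that serves the whole class. Theorem 3.1(ii) then gives $I_G\le(1+\varepsilon)S_{d\tau}(a)$ for all $G\in\mathcal G$. For $d=\infty$, the upper bound is Theorem 3.1(i).

Conversely, let $m$ be finite with $1\le m\le d$. Propositions 4.2(i) and 5.1(ii) give an $r$ such that $\sup_GI_G\ge S_{m\tau}(a)$ for every $s$. Take $m=d$, or let $m\to\infty$ if $d=\infty$. For $d=0$, use Proposition 5.1(ii) with $\ell=0$.

The upper bound of Theorem 5.2 follows from Proposition 4.1(ii) with $R=rT\tau$ and Theorem 3.1(ii). Its lower bound follows from Propositions 4.2(ii) and 5.1(ii).

Corollary 5.1 follows from Theorem 3.1(i) and from Proposition 5.1(ii) with $\ell\to\infty$. In Corollary 5.2, the upper bounds follow from Proposition 4.1(i) and (iii) and Theorem 3.1(ii). The lower bounds are those of Theorem 5.2 with $d=2$. ∎

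### B.7. Proof of Theorem 5.3

(i) Fix a policy for the plant (11), and let $\theta^\circ$ be the midpoint of $\Theta$. We construct a run starting from $x(0)=\mathbf 1$.

Once $\mathcal C(k)$ has been chosen, set every factor inside a coalition to $\theta^\circ$. This determines $u(k)$. Each scalar component $p$ then satisfies
$$x_p(k+1)=\beta_p+\sum_{p'}(\theta_{pp'}-\theta^\circ)\,A^{\partial\mathcal C(k)}_{pp'}\,x_{p'}(k)+w_p ,$$
where $\beta_p$ is already determined and $\theta_{pp'}$ are the remaining factors.

Choose $\theta_{pp'}-\theta^\circ=\pm\kappa$ and $w_p=\pm1$ so that no two terms have opposite signs. Different rows involve different variables, so these choices are compatible. Thus
$$|x(k+1)|\ge\mathbf 1+\kappa\,|A^{\partial\mathcal C(k)}|\,|x(k)| .$$
The resulting partition sequence is admissible, so it has a crossing walk $\omega$ of length $\ell$. Applying the inequality along the prefixes of $\omega$ gives $|x_\omega(\ell)|\ge S_\ell(\kappa a)$.

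(ii) Let each coalition cancel all of its internal terms, which it knows. Since $\Theta\subseteq[-1,1]$,
$$|x(k+1)|\le\mathbf 1+|A^{\partial\mathcal C(k)}|\,|x(k)| .$$
Hence $|x(k)|\le\rho(k)$, where $\rho$ is given by (3) with $F=0$. Theorem 3.1(i) and (iii) give the two bounds.

The final assertions follow as in B.6. ∎

### B.8. Proof of Proposition 5.2

Divide each axis into consecutive blocks of length $2r$, the last possibly shorter. Pair neighbouring blocks in the two alternating ways, allowing unpaired blocks at the ends. Taking products over the axes gives two partitions of size at most $(4r)^d$.

Let $\operatorname{dist}(i,j)\le2r$. In each coordinate, $i$ and $j$ lie in equal or adjacent blocks, so they are grouped together in the present pairing or in the previous one. Choose the coordinate of $j$ in the first case, and that of $i$ otherwise. The resulting subsystem belongs both to the present coalition of $i$ and to the previous coalition of $j$. The coalition of $i$ therefore knows $e_j(k-1)$ and $f_j(k-1)$.

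Consequently, for every $j$ within distance $r$ of one of its members, a coalition can compute
$$\hat e_j(k)=\big(Ae(k-1)+Bf(k-1)\big)_j=e_j(k)-w_j(k-1).$$
Set $\hat e(0)=0$ and $w(-1)=e(0)$, and apply $f=K^{\mathcal C(k)}e+K^{\partial\mathcal C(k)}\hat e$. Then
$$e(k+1)=Fe(k)+w(k)-(F-A)^{\partial\mathcal C(k)}w(k-1).$$
The forcing term has norm at most $1+b$, so $\|e(k)\|\le\Gamma(1+b)$. ∎

### B.9. Proof of Proposition 6.1

By Proposition 5.1(i), a crossing walk of length $\ell$ and step 1 gives radius at least $S_\ell(\alpha)$. Whenever $s<M$, walking back and forth on an edge cut by $\mathcal C(0)$ gives $\ell=\tau$. This is the lower bound in (i), and in the third row of the table. Theorem 4.1 gives $\ell=m$ in (ii).

For the upper bounds, take $K=-A$ and the partitions (8) with $R=1$ and $T=m+1$, where $m=1$ in (i). Their size is at most $(2m+2)^mn^{d-m}$. By (3),
$$\rho_i(k)=\sum_{t=0}^k\alpha^tQ_t ,$$
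where $Q_t$ counts the nearest-neighbour walks over the times $k-t,\dots,k$ that end at $i$ and use a cut edge at every step.

An edge can be cut only if it changes a coordinate $l\le m$ between $y-1$ and $y$ with $y$ even. It is then cut only by the partition of index $y/2 \bmod T$. Along any of these walks, coordinate $l$ therefore stays in the one pair $\{y-1,y\}$ that contains $i_l$. It can change only while one particular partition is in force.

In (i), that partition is in force for $\tau$ steps at a time. So $Q_t\le1$ for $t\le\tau$, and $Q_t=0$ for $t>\tau$. The radius is at most $S_\tau(\alpha)$.

In (ii), let $n_u$ be the number of coordinates $l\leq m$ assigned to the partition of index $(k-u)\bmod T$. Then $n_1+\dots+n_{m+1}=m$, and $Q_t\le n_1\cdots n_t$. In particular, $Q_t=0$ for $t>m$.

It remains to show that $1+\alpha n_1(1+\alpha n_2(1+\cdots))\le S_m(\alpha)$ for any finite list of non-negative integers with sum at most $m$. We use induction on $m$. The claim is trivial if $n_1=0$. Otherwise $n_1\le2^{n_1-1}\le\alpha^{n_1-1}$, and the expression is at most
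$$1+\alpha n_1S_{m-n_1}(\alpha)\le1+\alpha^{n_1}S_{m-n_1}(\alpha)\le S_m(\alpha).\qquad∎$$
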